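# A short proof of the Karush-Kuhn-Tucker type optimality condition in terms of Greenberg-Pierskalla subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki characterized global minimizers by a Karush-Kuhn-Tucker type condition involving the Greenberg-Pierskalla subdifferential. His theorem concerns extended real-valued, upper semicontinuous, essentially quasiconvex functions on $\mathbb{R}^n$, with finitely many inequality constraints satisfying the Slater condition. Its proof computes the normal cone of the feasible set, using closedness and pointedness of several cones.

We prove the theorem under the same assumptions by separating the origin from one open convex set. The components of the separating vector supply all the subgradients at once, so no normal cone, closedness property or earlier optimality condition is needed. We also give a self-contained proof of Suzuki's necessary and sufficient constraint qualification for the same class of objective functions.

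**Keywords** Optimality condition · quasiconvex programming · Greenberg-Pierskalla subdifferential · separation theorem

## 1 Introduction

Let $f$ and $g_i$, $i\in I$, be extended real-valued functions on $\mathbb{R}^n$. Our subject is the problem

$$(P)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } g_i(x)\le 0,\ \forall i\in I.\end{cases}$$

We write $A$ for its feasible set and $I(x_0)=\{i\in I: g_i(x_0)=0\}$ for the set of indices active at $x_0\in A$.

Optimality conditions for quasiconvex problems are known for several subdifferentials. Linh and Penot [1] used lower subdifferentials, and Khanh, Quyen and Yao [2] used star and adjusted subdifferentials. For the subdifferential $\partial^{GP}$ of Greenberg and Pierskalla [3], Suzuki and Kuroiwa [4] proved that an upper semicontinuous (usc) essentially quasiconvex function $f$ attains its minimum over a convex set $A$ at $x_0\in A$ exactly when

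$$0\in\partial^{GP}f(x_0)+N_A(x_0). \tag{1}$$

Suppose in addition that $I$ is finite, that each $g_i$ is usc and essentially quasiconvex, and that the Slater condition holds. The main theorem of Suzuki [5, Theorem 5] says that optimality is then equivalent to the existence of multipliers $\lambda_i\ge0$ satisfying the Karush-Kuhn-Tucker (KKT) type condition

$$0\in\partial^{GP}f(x_0)+\sum_{i\in I(x_0)}\lambda_i\,\partial^{GP}g_i(x_0). \tag{2}$$

He derives (2) from (1) by computing the normal cone $N_A(x_0)$, and this computation is the bulk of the proof. Recent work also proceeds through normal cones: Lara and Ramos [6] describe them by strong subdifferentials, and Caro, Correa and Hantoute [7] by approximate normal sets and Fréchet subdifferentials. We know of no published simplification of the proof in [5].

Here we obtain (2) directly. At a minimizer, the strict level sets of the objective and the constraints have no common point. We separate them simultaneously and read off (2) from the resulting inequality. The ideas involved are classical. Expressing optimality as an empty intersection, and separating by linear functionals that sum to zero, is the method of Dubovitskii and Milyutin [8]. Passing to a product space is a standard way to find such functionals. Splitting the joint inequality into one inequality for each set is familiar from the second theorem of welfare economics, see [9]. Our contribution is to show that these devices, applied to the strict level sets themselves, replace the whole cone calculus of [5].

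Section 2 fixes notation and states the separation theorem, the only result that our main proofs quote. Section 3 contains two elementary lemmas. In Section 4, we prove both main results of [5]. In Section 5, we compare our argument with the earlier ones.

## 2 Preliminaries

The inner product of $\mathbb{R}^n$ is written $\langle\cdot,\cdot\rangle$. The closure and the convex hull of a set $S$ are $\operatorname{cl}S$ and $\operatorname{co}S$, and its normal cone at $x\in S$ is $N_S(x)=\{v:\langle v,y-x\rangle\le0,\ \forall y\in S\}$. The set $\mathbb{R}^{(I)}_+$ consists of the families $\lambda\in\mathbb{R}^I_+$ with finitely many nonzero entries.

For $h:\mathbb{R}^n\to\overline{\mathbb{R}}=[-\infty,\infty]$ and $\alpha\in\overline{\mathbb{R}}$, put

$$\operatorname{lev}(h,<,\alpha)=\{x:h(x)<\alpha\},\qquad \operatorname{lev}(h,\le,\alpha)=\{x:h(x)\le\alpha\}.$$

We call $h$ *quasiconvex* when $\operatorname{lev}(h,\le,\beta)$ is convex for every real $\beta$. We call it *essentially quasiconvex* when, in addition, all its local minimizers over $\mathbb{R}^n$ are global.

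The *Greenberg-Pierskalla subdifferential* $\partial^{GP}h(x)$ consists of the vectors $v$ for which $\langle v,y-x\rangle\ge0$ implies $h(y)\ge h(x)$. By contraposition,

$$\partial^{GP}h(x)=\{v\in\mathbb{R}^n:\langle v,y-x\rangle<0,\ \forall y\in\operatorname{lev}(h,<,h(x))\}. \tag{3}$$

We use the separation theorem in the following basic form, which is trivial if $D$ is empty.

**Theorem 1** [10, Theorem 11.2] *Let $D\subset\mathbb{R}^k$ be open and convex, and let $z\in\mathbb{R}^k\setminus D$. Then some $v\in\mathbb{R}^k$ satisfies $\langle v,y-z\rangle<0$ for all $y\in D$.*

## 3 Elementary lemmas

The two lemmas below only unpack the hypotheses. Their arguments also occur in the proofs of [5, Lemmas 1 and 2].

**Lemma 1** *Let $h$ be essentially quasiconvex and $\alpha\in\overline{\mathbb{R}}$. If $\operatorname{lev}(h,<,\alpha)$ is nonempty, then its closure contains $\operatorname{lev}(h,\le,\alpha)$.*

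*Proof* Suppose that $h(x)\le\alpha$ and that $x$ lies outside this closure. Then $h\ge\alpha\ge h(x)$ on a neighborhood of $x$. So $x$ is a local, hence global, minimizer with value $\alpha$, and $\operatorname{lev}(h,<,\alpha)$ is empty. □

**Lemma 2** *Let $h$ be usc and quasiconvex. Then $\operatorname{lev}(h,<,\alpha)$ is open and convex for each $\alpha\in\overline{\mathbb{R}}$, and $\partial^{GP}h(x)$ is nonempty for each $x\in\mathbb{R}^n$.*

*Proof* The level set is open because $h$ is usc. It is convex as the union of the nested convex sets $\operatorname{lev}(h,\le,\beta)$ over real $\beta<\alpha$. Since $x\notin\operatorname{lev}(h,<,h(x))$, Theorem 1 gives an element of the set (3). □

Nonemptiness serves only to ensure that a term of (2) with $\lambda_i=0$ equals $\{0\}$.

## 4 Main results

We begin with the main theorem of [5].

**Theorem 2** [5, Theorem 5] *Let $I$ be finite, let $f$ and $g_i$, $i\in I$, be extended real-valued usc essentially quasiconvex functions on $\mathbb{R}^n$, and let $x_0\in A$. Suppose that some $\bar x\in\mathbb{R}^n$ satisfies $g_i(\bar x)<0$ for all $i\in I$. Then $x_0$ is a global minimizer of $f$ over $A$ if and only if (2) holds for some $\lambda\in\mathbb{R}^I_+$.*

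*Proof* Write $I=\{1,\dots,m\}$, and consider the open convex sets

$$C_0=\operatorname{lev}(f,<,f(x_0)),\qquad C_i=\operatorname{lev}(g_i,<,0)\quad(i\in I).$$

For $i\in I$ we have $\bar x\in C_i$, so $A\subset\operatorname{cl}C_i$ by Lemma 1.

*Sufficiency.* Let $v_0+\sum_{i\in I(x_0)}\lambda_iv_i=0$ with $v_0\in\partial^{GP}f(x_0)$ and $v_i\in\partial^{GP}g_i(x_0)$. For $i\in I(x_0)$, the function $\langle v_i,\cdot-x_0\rangle$ is negative on $C_i$ by (3), hence nonpositive on $A$. So every $y\in A$ satisfies $\langle v_0,y-x_0\rangle\ge0$, and therefore $f(y)\ge f(x_0)$.

*Necessity.* Let $x_0$ be a minimizer. If $C_0$ is empty, then $0\in\partial^{GP}f(x_0)$ and we take $\lambda=0$. Otherwise $m\ge1$, and Lemma 1 gives $x_0\in\operatorname{cl}C_i$ for all $i=0,\dots,m$. The set

$$D=\{(y_1-y_0,\dots,y_m-y_0): y_i\in C_i,\ i=0,\dots,m\}$$

is convex, and it is open as a union of translates of $C_1\times\dots\times C_m$. It misses the origin, because a common point of $C_0,\dots,C_m$ would be feasible with value less than $f(x_0)$. By Theorem 1, there is $(v_1,\dots,v_m)$ whose inner product with every element of $D$ is negative. With $v_0=-(v_1+\dots+v_m)$, this reads

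$$\sum_{i=0}^m\langle v_i,y_i-x_0\rangle<0\qquad\text{for all } y_0\in C_0,\dots,y_m\in C_m. \tag{4}$$

The choice $y_1=\dots=y_m=\bar x$ gives $\langle v_0,y_0-\bar x\rangle<0$, so $v_0\ne0$.

Fix any $j\in\{0,\dots,m\}$ with $v_j\neq0$. Letting $y_i\to x_0$ in (4) for all $i\ne j$ shows that $\langle v_j,y-x_0\rangle\le0$ for $y\in C_j$. Since $C_j$ is open, we may replace $y$ by $y+tv_j$ with $t>0$ small, and so

$$\langle v_j,y-x_0\rangle<0\qquad\text{for all } y\in C_j. \tag{5}$$

For $j=0$, this says that $v_0\in\partial^{GP}f(x_0)$. For $j\ge1$, it forces $x_0\notin C_j$, that is, $g_j(x_0)=0$, and then (5) says that $v_j\in\partial^{GP}g_j(x_0)$. Thus $v_0+v_1+\dots+v_m=0$ gives (2), with $\lambda_j=1$ if $v_j\ne0$ and $\lambda_j=0$ otherwise. □

The second main result of [5] identifies the constraint systems, possibly infinite, for which (2) characterizes optimality. We include a self-contained proof, which is independent of Theorem 2. Put

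$$K=\operatorname{co}\Big(\{0\}\cup\bigcup_{i\in I(x_0)}\partial^{GP}g_i(x_0)\Big).$$

This is the cone of [5], read as $\{0\}$ when no constraint is active.

**Theorem 3** (cf. [5, Theorem 6]) *Let $I$ be any index set, let $g_i$, $i\in I$, be extended real-valued usc quasiconvex functions on $\mathbb{R}^n$, and let $x_0\in A$. The following are equivalent:*

*(i) $N_A(x_0)=K$;*

*(ii) for every extended real-valued usc essentially quasiconvex $f$ on $\mathbb{R}^n$, the point $x_0$ is a global minimizer of $f$ over $A$ if and only if (2) holds for some $\lambda\in\mathbb{R}^{(I)}_+$.*

*Proof* By Lemma 2 and (3), each $\partial^{GP}g_i(x_0)$ is nonempty, convex, and invariant under multiplication by positive numbers. Hence $K$ is a cone, and it is the union of the sets $\sum_{i\in I(x_0)}\lambda_i\partial^{GP}g_i(x_0)$ over $\lambda\in\mathbb{R}^{(I)}_+$. So (2) holds for some $\lambda$ exactly when

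$$0\in\partial^{GP}f(x_0)+K. \tag{6}$$

Assume (i). If (6) holds, then some $v\in\partial^{GP}f(x_0)$ satisfies $\langle v,a-x_0\rangle\ge0$ for all $a\in A$, so $x_0$ is a minimizer. Conversely, let $x_0$ be a minimizer and put $C_0=\operatorname{lev}(f,<,f(x_0))$. If $C_0$ is empty, then $0\in\partial^{GP}f(x_0)$ and (6) holds. Otherwise, the open convex set $C_0-A$ misses the origin, and Theorem 1 gives $v$ with

$$\langle v,y-a\rangle<0\qquad\text{for all } y\in C_0,\ a\in A.$$

Taking $a=x_0$ gives $v\in\partial^{GP}f(x_0)$. Letting $y\to x_0$, as Lemma 1 allows, gives $-v\in N_A(x_0)=K$. So (6) holds.

Assume (ii). As in [5], we test with linear functions. Let $v\ne0$ and $f=-\langle v,\cdot\rangle$, so that $\partial^{GP}f(x_0)=\{-tv:t>0\}$ by (3). For this $f$, optimality of $x_0$ means $v\in N_A(x_0)$, while (6) means $v\in K$. Both cones contain $0$, so they are equal. □

## 5 Discussion

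We now describe what the proof of Theorem 2 removes, and record some by-products.

*Remark 1* The proof in [5] establishes $N_A(x_0)=K$ before applying (1). It has the following steps.

1. Each set $\partial^{GP}g_i(x_0)\cup\{0\}$, $i\in I(x_0)$, is shown to be a closed convex cone and is identified with a normal cone.
2. The cone $N_A(x_0)$ is shown to be pointed. A criterion for closed sums of cones [10, Corollary 9.1.3] then shows that $K$ is closed.
3. A vector is separated from $K$, and the separating direction is perturbed by a strictly positive functional on a pointed cone [11, Corollary 1.2.3].
4. A further separation for each active constraint shows that the perturbed direction is feasible.
5. The optimality theorem of [4] brings in the objective function.

In our proof, the single inequality (4) takes the place of these steps. The objective, the active constraints and the inactive constraints are all handled by the same passage from (4) to (5).

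*Remark 2* One could also shorten [5] by quoting the formula for the normal cone of an intersection [10, Corollary 23.8.1]. This moves the work into that formula, whose geometric proof in [12, Theorem 5.3] needs a separation argument for two sets followed by an induction. One would still have to prove (1), discard the inactive constraints, and convert normal vectors into subgradients. The proof of Theorem 2 needs neither the formula nor (1), and it does not invoke the Dubovitskii-Milyutin theorem or the convex KKT theorem.

*Remark 3* The proof of Theorem 2 uses no compactness. It remains valid in any real topological vector space $X$, with subgradients taken in the continuous dual $X^*$. Indeed, Theorem 1 holds in every such space [13, Theorem 3.4(a)], and the dual of $X^m$ is $(X^*)^m$. The only change is to replace $y+tv_j$ by $y+td$, where $\langle v_j,d\rangle>0$.

*Remark 4* In [5, Theorem 6], the $g_i$ are assumed to be essentially quasiconvex and $A$ is assumed to contain a point other than $x_0$. Theorem 3 needs only usc quasiconvex $g_i$, and it allows $A=\{x_0\}$.

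Our proofs never use closedness of $K$. The following example shows that closedness alone does not make (2) necessary for optimality.

*Example 1* On $\mathbb{R}^3$, take $x_0=0$ and

$$g_1(x)=(x_1-1)^2+x_2^2-1,\qquad g_2(x)=(x_1+1)^2+x_2^2-1.$$

Both functions are convex and take negative values, but they have no common Slater point. The set $A$ is the $x_3$-axis, so $N_A(0)=\mathbb{R}^2\times\{0\}$. By (3),

$$\partial^{GP}g_1(0)=\{(-t,0,0):t>0\},\qquad \partial^{GP}g_2(0)=\{(t,0,0):t>0\}.$$

Thus $K$ is the $x_1$-axis, which is closed and differs from $N_A(0)$. The origin minimizes $f(x)=x_2$ over $A$, yet (2) fails because $\partial^{GP}f(0)=\{(0,t,0):t>0\}$. In particular, the equivalence between closedness of $K$ and $N_A(x_0)=K$ stated in [5, Remark 3] requires more than nonemptiness of each $\operatorname{lev}(g_i,<,0)$. The theorems of [5] do not depend on that remark.
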